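# A SHORT PROOF OF THE NEMIROVSKII–NESTEROV THEOREM ON SMOOTH CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

The error bound of the Nemirovskii–Nesterov method, for a convex function with Hölder derivative that attains its minimum on a reflexive $r$-smooth Banach space, is obtained with the original constants by adding three one-step inequalities. The same sum gives their bound for convex monotone compositions of smooth convex functions in Hilbert space.

## Introduction.

Our subject is the problem

$$\min\{f(x)\mid x\in Q\},\tag{1}$$

in which $f$ is convex, $Q$ is a closed convex set in a reflexive Banach space $E$, and the minimum is attained. Suppose that $Q=E$, that $f'$ is Hölder with exponent $\nu\in(0,1]$, and that $E$ is $r$-smooth, $1<r\le2$ (see Sect. 1). Nemirovskii and Nesterov [1, Theorem 1], extending [2], showed that $N$ iterations of their method then give an error $O(N^{-\omega})$, where $\omega=1+2\nu-(1+\nu)/r$. The Hölder constant of $f'$ need not be known.

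The proof in [1] carries two sequences of weights. It bounds the gradient by the decrease of $f$, and then maximizes over this decrease an expression whose coefficients change with the iteration. The case $\nu=1$, $r=2$ is reached by a passage to the limit. The second theorem of [1], on compositions, has a separate and longer proof.

The same order of convergence was later obtained for related methods by d'Aspremont, Guzmán and Jaggi [3] and by Diakonikolas and Guzmán [4]. Following [5, 6], these authors replace the Hölder bound on $f$ by an inexact bound of another degree. They define the weights by an algebraic equation, estimate the growth of its solutions, and use Bregman divergences. Their methods also allow constraints. A recent method without line search, for $\ell_p$ norms, is given in [7].

For a Lipschitz gradient in Hilbert space a much shorter argument is known [8–10]: the inequality for the gradient step is applied at a single point, lying between the previous iterate and a solution.

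Below we make this one-point argument work in the full setting of [1], for the unchanged method and with the unchanged constants. After one rescaling, the gain from the gradient step and the loss from the dual step are two powers of the same norm, with coefficients independent of the iteration. The step parameter of [1] turns out to make the loss a weighted geometric mean of the gain and a constant. The inequality between the means therefore disposes of it in one line. No maximization, passage to the limit, Bregman divergence or implicitly defined weight is needed for Theorem 1, and the second theorem of [1] follows from the same computation.

The simplification lies in the derivation, and its ingredients are known. The quantity that telescopes is essentially that of [1]. The interpretation as a coupling of gradient and mirror steps is due to [11], and the contraction towards the previous iterate appears also in [12]. Our use of the means is akin to the device of [3, 5], but is applied to the dual norm instead of $f$. For $\nu=1$ in Hilbert space the proof reduces to that of [8–10], on which we claim no improvement. The lower bounds and restart schemes of [1] are not considered.

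We write $\|\cdot\|_*$ for the norm of $E^*$, and $e(\varphi)$ for a unit vector with $\langle\varphi,e(\varphi)\rangle=\|\varphi\|_*$. The optimal value of (1) is $f^*$, and $\rho(x)$ is the distance from $x$ to the set of solutions. Always $\sigma=1+\nu$. The class $C^{1,\nu}(E)$ consists of the differentiable functions $h$ with $\|h'(x)-h'(y)\|_*\le L\|x-y\|^\nu$ for some $L$; the least such $L$ is $L(h)$. Integrating $h'$ along a segment gives

$$h(x+y)\le h(x)+\langle h'(x),y\rangle+\sigma^{-1}L(h)\|y\|^\sigma.\tag{2}$$

## 1. Minimization without constraints in an $r$-smooth Banach space.

**1.** Let $Q=E$, and let $f\in C^{1,\nu}(E)$ be convex. The space $E$ is assumed $r$-smooth, $1<r\le2$: the function $V(\varphi)=r^{-1}\|\varphi\|_*^r$ belongs to $C^{1,r-1}(E^*)$. Put $c_E=L(V)$. By reflexivity $V'$ takes values in $E$, and $V'(0)=0$ because $0$ minimizes $V$.

Let $p$ and $q$ be the exponents conjugate to $\sigma$ and $r$, and let $\gamma$ be defined by

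$$p=\frac\sigma\nu,\qquad q=\frac r{r-1},\qquad \gamma=\frac1r-\frac1p.$$

Since $r\le2\le p$, we have $\gamma\ge0$, with equality only for $\sigma=r=2$.

**2.** The method $\mathfrak M(\bar x,\bar R,L_0,N)$ of [1] takes a point $\bar x\in E$, arbitrary numbers $\bar R,L_0>0$, and a number $N$ of iterations.

*Step 0.* Set $x_1=z_0=\bar x$, $s_0=0$, $\tau_k=\sigma/k$, and

$$\alpha=c_E^{-\sigma/r}B^{\sigma\gamma},\tag{1.1}$$

where $B=\bar R^q/(q\gamma N)$ if $\gamma>0$, and $B=1$ if $\gamma=0$.

*Step 1* (iteration $k=1,\dots,N$). If $f'(x_k)=0$, return $\bar y=x_k$. Otherwise:

a) try $L_k=L_{k-1},\,2L_{k-1},\,4L_{k-1},\dots$ until $g_k=f'(x_k)/L_k$ and $y_k=x_k-\|g_k\|_*^{1/\nu}e(g_k)$ satisfy

$$f(y_k)\le f(x_k)-p^{-1}L_k\|g_k\|_*^p;\tag{1.2}$$

b) set

$$d_k=\alpha\tau_k^{-\nu}g_k,\quad s_k=s_{k-1}+d_k,\quad z_k=\bar x-V'(s_k),\quad x_{k+1}=(1-\tau_{k+1})y_k+\tau_{k+1}z_k.\tag{1.3}$$

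After $N$ iterations, return $\bar y=y_N$.

**Notes.** 1. Only the notation differs from [1]. The vector called $p_k$ there is $y_k-z_k$, and the identities $\sigma\gamma=(r+\sigma-r\sigma)/r$ and $q\gamma=(r+\sigma-r\sigma)/[\sigma(r-1)]$ turn our $\alpha$, and the $c_1$ and $\omega$ below, into the expressions given there.

2. By (2), $f(y_k)\le f(x_k)-(L_k-\sigma^{-1}L(f))\|g_k\|_*^p$, so (1.2) holds whenever $L_k\ge L(f)$. Thus only numbers smaller than $L(f)$ are doubled, and

$$L_{k-1}\le L_k\le\bar L(f)=\max\{L_0,\,2L(f)\}.\tag{1.4}$$

**3.** We can now state and prove the main theorem of [1].

**Theorem 1.** *Let the assumptions of Para. 1 hold, let (1) be solvable, and let $\bar y$ be returned by $\mathfrak M(\bar x,\bar R,L_0,N)$. Then:*

*1) if $\sigma+r<4$,*

$$f(\bar y)-f^*\le c_1\bar L(f)\bar R^\sigma\left[1+\left(\frac{\rho(\bar x)}{\bar R}\right)^q\right]N^{-\omega},\tag{1.5}$$

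*where $\omega=\sigma(1-\gamma)$ and $c_1=c_E^{\sigma/r}\sigma^\sigma q^{-1}(q\gamma)^{\sigma\gamma}$;*

*2) if $\sigma=r=2$,*

$$f(\bar y)-f^*\le2c_E\bar L(f)\rho^2(\bar x)N^{-2};\tag{1.5$'$}$$

*3) the method uses at most $N$ values of $f'$ and at most $2N+\lfloor\log_2(\bar L(f)/L_0)\rfloor$ values of $f$.*

**Proof.** If $f'(x_k)=0$ occurs, then $\bar y$ is a solution and 1), 2) are trivial. Otherwise, (1.2) and the tangent inequality at $x_k$ give

$$f(y_k)-f(u)\le L_k\left(\langle g_k,x_k-u\rangle-p^{-1}\|g_k\|_*^p\right)\qquad\text{for all }u\in Q.\tag{1.6}$$

Also, by Bernoulli's inequality $1-\sigma/k\le(1-1/k)^\sigma$,

$$\tau_1\ge1,\qquad 0\le1-\tau_k\le(\tau_k/\tau_{k-1})^\sigma\quad(k\ge2).\tag{1.7}$$

Move the origin to any solution $x^*$ and subtract $f^*$ from $f$, so that $f\ge f(0)=0$ on $Q$. Put

$$\varepsilon_0=0,\qquad \varepsilon_k=\alpha\tau_k^{-\sigma}f(y_k)/L_k,\qquad D_k=\alpha\tau_k^{-\sigma}\|g_k\|_*^p=\alpha\|d_k/\alpha\|_*^p.$$

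We claim that

$$\varepsilon_k+D_k/p\le\varepsilon_{k-1}+\langle d_k,z_{k-1}\rangle,\tag{1.8}$$

$$V(s_k)\le V(s_{k-1})+\langle d_k,\bar x-z_{k-1}\rangle+r^{-1}c_E\|d_k\|_*^r,\tag{1.9}$$

$$r^{-1}c_E\|d_k\|_*^r=r^{-1}D_k^{r/p}B^{r\gamma}\le D_k/p+\gamma B.\tag{1.10}$$

Inequality (1.8) is (1.6) multiplied by $\alpha\tau_k^{-\sigma}/L_k$. For $k\ge2$ take $u=(1-\tau_k)y_{k-1}$. Then $x_k-u=\tau_kz_{k-1}$, and convexity, (1.7) and $L_k\ge L_{k-1}$ give

$$\alpha\tau_k^{-\sigma}f(u)/L_k\le\alpha\tau_k^{-\sigma}(1-\tau_k)f(y_{k-1})/L_k\le\varepsilon_{k-1}.$$

For $k=1$ take $u=0$. This gives $0\le\varepsilon_1+D_1/p\le\langle d_1,z_0\rangle/\tau_1$, which suffices since $\tau_1\ge1$.

Inequality (1.9) is (2) for $V$. In (1.10), the equality follows from $D_k^{r/p}=\alpha^{-r/\sigma}\|d_k\|_*^r$ and (1.1). The inequality is that between the geometric and arithmetic means with weights $r/p$ and $r\gamma$, whose sum is 1.

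Add (1.8)–(1.10). The terms containing $z_{k-1}$, $D_k$ and $\|d_k\|_*^r$ cancel. Summing over $k\le n$ and using Young's inequality, we get

$$\varepsilon_n\le\langle s_n,\bar x\rangle-V(s_n)+n\gamma B\le q^{-1}\|\bar x\|^q+n\gamma B.$$

Since the solution $x^*$ was arbitrary, in the original coordinates this gives

$$f(y_n)-f^*\le\alpha^{-1}L_n\tau_n^\sigma\left(q^{-1}\rho^q(\bar x)+n\gamma B\right).\tag{1.11}$$

Take $n=N$ and use (1.4). If $\gamma=0$, then $\alpha^{-1}=c_E$ and (1.11) gives (1.5′). If $\gamma>0$, then $N\gamma B=\bar R^q/q$ and $\alpha^{-1}=c_E^{\sigma/r}(q\gamma N)^{\sigma\gamma}\bar R^{-q\sigma\gamma}$. Since $q(1-\sigma\gamma)=\sigma$, (1.11) gives (1.5).

Finally, an iteration uses one value of $f'$ and two values of $f$, together with one more value of $f$ for each doubling. By (1.4) there are at most $\lfloor\log_2(\bar L(f)/L_0)\rfloor$ doublings in all. This proves 3) and the theorem. ∎

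**Note 3.** In deriving (1.11) from (1.6) and (1.7) we used neither the smoothness of $f$, nor $Q=E$, nor the formulas for $y_k$, $g_k$ and $\tau_k$. Hence (1.11) holds for any solvable convex problem (1) in an $r$-smooth space, and any $y_k\in Q$, $g_k\in E^*$, $\tau_k>0$ and non-decreasing $L_k>0$ that satisfy (1.3), (1.6) and (1.7), with $x_1=z_0=\bar x$, $s_0=0$ and $\alpha$ given by (1.1).

## 2. Compositions of smooth convex functions on a convex set in Hilbert space.

**1.** Now let $E$ be a Hilbert space, and let $f(x)=F(\bar f(x))$ in (1). Here $\bar f=(f_1,\dots,f_m)$ has convex components in $C^{1,1}(E)$, and $F:R^m\to R$ is convex. In each coordinate for which $f_i$ is not affine, $F$ is assumed non-decreasing and Lipschitz, uniformly in the other coordinates. Then $f$ is convex, and with $\ell=(L(f_1),\dots,L(f_m))$ the number

$$A(f)=\sup\{[F(v+t\ell)-F(v)]/t\mid v\in R^m,\ t>0\}$$

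is finite.

**2.** Consider the continuous convex model $\varphi_x(u)=F(\bar f(x)+\bar f'(x)(u-x))$. Each $f_i(u)$ exceeds its linearization at $x$ by an amount between $0$ and $\frac12L(f_i)\|u-x\|^2$. The monotonicity of $F$ therefore gives

$$\varphi_x(u)\le f(u)\le\varphi_x(u)+\tfrac12A(f)\|u-x\|^2.\tag{2.1}$$

For $A>0$, let $T(x,A)$ be the minimizer over $u\in Q$ of $\varphi_x(u)+\frac12A\|u-x\|^2$, and let $\Phi^*(x,A)$ be the minimum value. Call $A$ *acceptable at $x$* if $f(T(x,A))\le\Phi^*(x,A)$. By (2.1), every positive $A\ge A(f)$ is acceptable. The following standard fact is a form of the lemma in [1, Sect. 2].

**Lemma.** *If $A$ is acceptable at $x$, $y=T(x,A)$ and $g=x-y$, then*

$$f(y)-f(u)\le A\left(\langle g,x-u\rangle-\tfrac12\|g\|^2\right)\qquad\text{for all }u\in Q.$$

**Proof.** The function minimized by $y$ is strongly convex with modulus $A$. Hence, by (2.1),

$$f(y)+\tfrac12A\|u-y\|^2\le\Phi^*(x,A)+\tfrac12A\|u-y\|^2\le f(u)+\tfrac12A\|u-x\|^2.$$

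It remains to expand $\|u-y\|^2=\|u-x+g\|^2$. ∎

**3.** The second method of [1] takes $\bar x\in E$ and $A_0>0$.

*Step 0.* Set $x_1=y_0=\bar x$ and $a_1=1$.

*Step 1* (iteration $k\ge1$). Let $A_k$ be the first of $A_{k-1},2A_{k-1},\dots$ that is acceptable at $x_k$. Set

$$y_k=T(x_k,A_k),\qquad a_{k+1}=\frac{1+\sqrt{1+4a_k^2}}2,\qquad x_{k+1}=y_k+\frac{a_k-1}{a_{k+1}}(y_k-y_{k-1}).\tag{2.2}$$

**Theorem 2** ([1, Theorem 2]). *Let the assumptions of Para. 1 of this section hold, and let (1) be solvable. Put $\bar A(f)=\max\{A_0,2A(f)\}$ and $J=\lfloor\log_2(\bar A(f)/A_0)\rfloor$. Then for every $k\ge1$:*

*1) $y_k\in Q$, $A_k\le\bar A(f)$, and $f(y_k)-f^*\le2A_k\rho^2(\bar x)(k+1)^{-2}$;*

*2) the first $k$ iterations use at most $k$ values of $\bar f'$, $2k+J$ values of $\bar f$, and $k+J$ computations of $T$.*

**Proof.** Only numbers smaller than $A(f)$ are doubled, so $A_k\le\bar A(f)$ and there are at most $J$ doublings. An iteration uses one value of $\bar f'$, two values of $\bar f$ and one computation of $T$. Each doubling adds one value of $\bar f$ and one computation of $T$. This gives 2).

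Apply Note 3 with $\sigma=r=2$, so that $V'$ is the identity, $c_E=\alpha=1$ and $\gamma=0$. Take $L_k=A_k$, $\tau_k=1/a_k$ and $g_k=x_k-y_k$. Clearly $y_k\in Q$. The Lemma is (1.6), and (1.7) follows from $a_1=1$ and $a_k^2-a_k=a_{k-1}^2$.

To check (1.3), put $z_0=\bar x$ and $z_k=a_ky_k-(a_k-1)y_{k-1}$. The last formula of (2.2) then becomes the last formula of (1.3). Consequently $z_{k-1}=a_kx_k-(a_k-1)y_{k-1}$, and this is true for $k=1$ as well. Subtracting, we get $z_k=z_{k-1}-a_kg_k$, that is, $z_k=\bar x-s_k$.

Now (1.11) reads $f(y_k)-f^*\le A_k\rho^2(\bar x)/(2a_k^2)$. Since $a_{k+1}\ge a_k+\frac12$, we have $a_k\ge(k+1)/2$, and 1) follows. ∎
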